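# On complexity of convex stochastic programs with arbitrary infeasibility penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro and Nemirovski showed that the sample average approximation (SAA) method solves an $n$-dimensional stochastic program with a Lipschitz integrand, to relative accuracy $\nu$ and with reliability $1-\alpha$, from $O(\nu^{-2}[n\log(1/\nu)+\log(1/\alpha)])$ scenarios. Their estimate breaks down when infeasibility is forbidden or heavily penalized. We consider integrands that are the sum of a convex Lipschitz cost and a nonnegative, lower semicontinuous convex penalty that vanishes almost surely at some decision. The penalty may be arbitrarily steep, or infinite. In the Euclidean norm, we prove that $O(n/\nu+\nu^{-2}\log(2/\alpha))$ scenarios suffice for every nearly optimal SAA solution to have expected cost at most that of the best almost surely unpenalized decision, up to relative accuracy $\nu$. This bound does not depend on the penalty and is optimal up to an absolute constant. When the penalty is a large multiple of a Lipschitz measure of infeasibility, we also find the order of the sample size needed for near optimality and near feasibility together. The lower bounds are for $n\ge4$ and small tolerances. The upper bounds use the recently proved Kannan–Lovász–Simonovits inequality.

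**Key words:** stochastic programming, relatively complete recourse, penalty functions, SAA method, sample complexity, log-concave measures.

## 1 Introduction

A decision taken before the data are known may prove expensive, and it may also prove impossible to carry out. Let $F(x,\xi)$ be the cost of a decision $x\in X\subset\mathbb R^n$ in scenario $\xi$. Let $R(x,\xi)\in[0,+\infty]$ be a penalty which vanishes when $x$ is feasible in that scenario. For a random vector $\xi$ with distribution $P$, the true problem is

$$\operatorname*{Min}_{x\in X}\ \{f(x):=\mathbb E[F(x,\xi)]\}\quad\text{subject to}\quad R(x,\xi)=0\ \text{ w.p.1}.\tag{1.1}$$

We denote its optimal value by $v^*$. Given an iid sample $\xi^1,\dots,\xi^N$, the SAA problem is

$$\operatorname*{Min}_{x\in X}\ \hat f_N(x)+\hat R_N(x),\tag{1.2}$$

where $\hat f_N(x):=N^{-1}\sum_jF(x,\xi^j)$ and $\hat R_N(x):=N^{-1}\sum_jR(x,\xi^j)$. The case $R\equiv0$ is that of relatively complete recourse. A penalty with values $0$ and $+\infty$ makes every sampled scenario a hard constraint.

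The basic example is a two-stage linear program with penalized second stage

$$Q_r(x,\xi):=\min_{w\ge0,\,z\ge0}\{\langle q,w\rangle+rz:\ Tx+Ww\ge h-ze\},$$

where $\xi=(q,T,W,h)$ and $e$ is the vector of ones. Let $G(x,\xi)$ be the least feasible $z$. Suppose that, for all $\xi$, we have $\|Tx\|_\infty\le K\|x\|$ and the dual set $\{p\ge0:W^Tp\le q\}$ is nonempty, with vertices of $\ell_1$-norm at most $r_0$. By duality, raising $z$ above $G(x,\xi)$ saves at most $r_0$ per unit. Hence

$$Q_r=Q_{r_0}+(r-r_0)G,\qquad r_0\le r\le+\infty,$$

with the convention $\infty\cdot0=0$. The first term is convex and $r_0K$-Lipschitz in $x$. The second is a penalty of unrestricted size.

Let $X$ have diameter $D$, let $F(\cdot,\xi)$ be $L$-Lipschitz, and put $\nu:=\varepsilon/(DL)$. For $R\equiv0$, Shapiro and Nemirovski [24, Theorem 2] proved that if

$$N\ge O(1)\,\nu^{-2}\big[n\log(1/\nu)+\log(O(1)/\alpha)\big],\tag{1.3}$$

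then with probability at least $1-\alpha$ every $(\varepsilon/2)$-optimal SAA solution is $\varepsilon$-optimal. Here and below $O(1)$ denotes an absolute constant. They identified the absence of relatively complete recourse as the chief limitation of this result. Keeping the infeasibility below $\tau$ with probability $1-\eta$ calls for $r$ of order $1/(\eta\tau)$, and (1.3), applied to $F+R$, grows as $r^2$. For convex problems this leads to three questions.

(i) Must the dimension be multiplied by $\nu^{-2}$?

(ii) Must the sample size depend on the penalty?

(iii) How many more scenarios does near feasibility require?

Question (i) has been studied for $R\equiv0$. Following Shalev-Shwartz et al. [23], Feldman [11] showed that on the Euclidean ball the SAA method can need order $n/\nu$ scenarios, and uniform convergence of $\hat f_N$ to $f$ can need order $n/\nu^2$. Carmon, Livni and Yehudayoff [8] then proved that, for SAA solutions computed to a fixed small fraction of $\varepsilon$, it is enough to take

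$$N\ge O(1)\big[n\nu^{-1}\log(2/\nu)+\nu^{-2}\log(2/\alpha)\big].\tag{1.4}$$

They also treat other norms, and theirs is the closest earlier result. It needs a Lipschitz constant for the whole integrand, so it too grows as $r^2$ and gives nothing for $r=+\infty$. Dimension-free bounds are known for regularized or strongly convex SAA with deterministic constraints [17, 23].

Work on SAA without relatively complete recourse, by Chen and Luedtke [10], Liu [18] and Lam and Li [15], mostly concerns feasibility. Oliveira and Thompson [22] treat stochastic constraints through uniform deviation bounds. Uniform convergence of $\hat f_N$ does give a bound on the cost that is free of the penalty, and it is the best such worst-case bound known to us, but it requires order $n/\nu^2$ scenarios. Scenario optimization [5, 6, 7] deals with hard and penalized constraints when the objective is deterministic. As is stressed in [10], the SAA method differs in using the same scenarios for the objective and the constraints.

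We answer (i) and (ii) together. Let $X$ be compact and convex, let $F$ and $R$ be convex in $x$, with $F$ Lipschitz and $R$ lower semicontinuous, and let (1.1) be feasible. In the Euclidean norm, Theorem 2 below shows that

$$N\ge O(1)\big[n\nu^{-1}+\nu^{-2}\log(2/\alpha)\big]\tag{1.5}$$

guarantees, with probability at least $1-\alpha$, that every $(\varepsilon/2)$-optimal solution of (1.2) satisfies $f(x)\le v^*+\varepsilon$. No bound, moment or Lipschitz constant of $R$ is involved. Section 3 shows that (1.5) is sharp and answers (iii) for large multiples of a Lipschitz measure of infeasibility.

## 2 Complexity of penalized convex programs

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. We take $F$ and $R$ to be jointly measurable, $P$ to be complete and $F(x,\cdot)$ to be integrable, and we assume the following.

**(A1)** The set $X$ is convex and compact, of diameter at most $D$.

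**(A2)** For every $\xi$, the function $F(\cdot,\xi)$ is convex and $L$-Lipschitz on $X$.

**(A3)** For every $\xi$, the function $R(\cdot,\xi):X\to[0,+\infty]$ is convex and lower semicontinuous. Problem (1.1) is feasible.

We suppose that $X$ has nonempty interior, replacing $\mathbb R^n$ by the affine hull of $X$ if necessary. The feasible set of (1.1) is closed by Fatou's lemma, so there is an optimal solution $x^*$. After discarding a null set, $R(x^*,\xi)=0$ for all $\xi$.

Let $\kappa$ be the least constant such that

$$\mathbb E\Big\|\sum_{j=1}^N(g_j-\mathbb Eg_j)\Big\|_*\le\kappa\sqrt N$$

for all $N$ and all iid random vectors with $\|g_j\|_*\le1$. Then $\kappa\le1$ for the Euclidean norm, and $\kappa\le\sqrt n$ for every norm by John's theorem.

The idea of [8] is to linearize $F$ at a true solution. The linear part is easy to estimate, and the remainder is nonnegative with small mean at nearly optimal points. In our setting the appropriate point of linearization depends on $\hat R_N$, and therefore on the scenarios whose costs are being averaged. We shall draw this point from a Gibbs distribution and show that it behaves almost as if it were independent of the sample. The random point is used only in the proof.

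### 2.1 Total influence of the penalties

We use two facts about a log-concave probability density $\mu$ on $\mathbb R^n$. Let $|a|_\mu$ denote the standard deviation of $\langle a,y\rangle$ for $y\sim\mu$.

First, there is an absolute constant $C_0\ge1$ such that every Lipschitz function $g$ satisfies

$$\mathbb E_\mu|g-\mathbb E_\mu g|\le C_0\,\mathbb E_\mu|\nabla g(y)|_\mu.\tag{2.1}$$

This is the inequality conjectured by Kannan, Lovász and Simonovits [13]. For its proof see Bizeul, Klartag and Lehec [3, Theorem 1.1], and also [1]. The Poincaré form and the $L_1$ form (2.1) are equivalent for log-concave measures [21], and a linear change of variables removes the assumption of isotropy.

Second, for $a\ne0$ the density of $\langle a,y\rangle$ is at most $1/|a|_\mu$ [19, Lemma 5.5].

Our first lemma is standard; compare [12].

**Lemma 1** *Let $H$ be convex and Lipschitz on $X$, and let $\pi$ have density proportional to $e^{-H}$ on $X$. Then for every $x\in X$,*

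$$\mathbb E_\pi H(y)-H(x)\le\mathbb E_\pi\langle\nabla H(y),y-x\rangle\le n.$$

*Proof.* The first inequality is convexity. For $t\in(0,1)$, the map $y\mapsto y_t:=y+t(x-y)$ sends $X$ into itself and has Jacobian $(1-t)^n$. Thus $\mathbb E_\pi e^{H(y)-H(y_t)}\le(1-t)^{-n}$. By Jensen's inequality, $\mathbb E_\pi[H(y)-H(y_t)]\le-n\log(1-t)$. Divide by $t$ and let $t\downarrow0$. ∎

A feasible convex program has at most $n$ support constraints [5]. The next lemma is a counterpart of this fact for Gibbs distributions and penalties of any steepness.

**Lemma 2** *Let $U,h_1,\dots,h_m$ be convex and Lipschitz on $X$, with $h_j\ge0$. Put*

$$H:=U+\sum_jh_j,\qquad Z:=\int_Xe^{-H},\qquad Z_{-j}:=\int_Xe^{-H+h_j},$$

*and let $\pi$ have density $e^{-H}/Z$. Then, with $C_1:=2(1+8C_0)$,*

$$\sum_{j=1}^m\Big(1-\frac Z{Z_{-j}}\Big)\le C_1\Big(n+\mathbb E_\pi\sum_{j=1}^mh_j\Big).\tag{2.2}$$

*Proof.* Let $\bar y:=\mathbb E_\pi y$ and $A_j:=\mathbb E_\pi\langle\nabla h_j(y),y-\bar y\rangle$. By convexity, $A_j\ge\mathbb E_\pi h_j-h_j(\bar y)\ge0$. The analogous quantity for $U$ is also nonnegative, so Lemma 1 gives $\sum_jA_j\le n$. Fix $j$ and write $h=h_j$, $A=A_j$ and $\gamma=1-Z/Z_{-j}$. It suffices to prove

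$$\gamma\le C_1(A+\mathbb E_\pi h).\tag{2.3}$$

Suppose first that $\gamma\le1/2$. Let $\mu$ be the log-concave distribution with density $e^{-H+h}/Z_{-j}$. Then $g:=d\pi/d\mu=e^{-h}/(1-\gamma)\le2$. Since $\nabla g=-g\nabla h$, inequality (2.1) bounds the total variation distance:

$$2\,d_{TV}(\pi,\mu)=\mathbb E_\mu|g-1|\le C_0\,\mathbb E_\pi|\nabla h(y)|_\mu.\tag{2.4}$$

For $z\sim\pi$ and $a\neq0$, the density of $\langle a,z\rangle$ is at most $2/|a|_\mu$. A random variable with density at most $k$ has mean distance at least $1/(4k)$ from any point. Since $\langle a,z-\bar y\rangle$ has mean zero, it follows that

$$|a|_\mu\le8\,\mathbb E_\pi|\langle a,z-\bar y\rangle|=16\,\mathbb E_\pi[\langle a,z-\bar y\rangle]_+.\tag{2.5}$$

Take $a=\nabla h(y)$. Convexity and $h(\bar y)\ge0$ give

$$\langle\nabla h(y),z-\bar y\rangle\le h(z)+\big[h(\bar y)-h(y)+\langle\nabla h(y),y-\bar y\rangle\big].$$

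Both terms on the right are nonnegative. By Jensen's inequality, the mean of the bracket over $y\sim\pi$ is at most $A$. Hence (2.5) yields

$$\mathbb E_\pi|\nabla h(y)|_\mu\le16(A+\mathbb E_\pi h).$$

As $0\le1-e^{-h}\le\min\{1,h\}$, we conclude from (2.4) that

$$\gamma=\mathbb E_\mu(1-e^{-h})\le\mathbb E_\pi h+d_{TV}(\pi,\mu)\le(1+8C_0)(A+\mathbb E_\pi h).\tag{2.6}$$

If $\gamma>1/2$, then $\mathbb E_\pi e^h=1/(1-\gamma)>2$. Choose $t\in(0,1)$ with $\mathbb E_\pi e^{th}=2$. The function $H-th$ is convex, so the preceding argument applies with the same $\pi$, with $th$ in place of $h$, and with $1/2$ in place of $\gamma$. Now (2.6) gives $1\le C_1t(A+\mathbb E_\pi h)$, which implies (2.3). ∎

### 2.2 Decoupling the random point from the sample

Let $U(y)$ and $h(y,\xi)\ge0$ be bounded measurable functions. For a list $S=(\xi^1,\dots,\xi^m)$, let $\pi_S$ be the probability distribution on $X$ with density

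$$\frac1{Z(S)}\exp\Big(-U(y)-\sum_{j=1}^mh(y,\xi^j)\Big).$$

Let $S_{-j}$ be the list without its $j$-th entry, and put $\gamma_j(S):=1-Z(S)/Z(S_{-j})\in[0,1)$.

The following lemma is in the spirit of the transfer theorems for stable algorithms [2]. Its first step adapts the exchangeability argument of scenario optimization [5, 6]. Its second step uses a differential inequality of the kind found in [9].

**Lemma 3** *Suppose that $\sum_j\gamma_j(S)\le M$ for all lists of length at most $N$. Let $\psi(y,\xi^1,\dots,\xi^N)$ be a bounded measurable function which changes by at most $1$ when one $\xi^j$ is changed. Put $\psi_0(y):=\int\psi(y,S')\,P^N(dS')$. If $S\sim P^N$ and then $y\sim\pi_S$, we have for every $s>0$*

$$\operatorname{Prob}\big\{\psi(y,S)>\psi_0(y)+5M+4\sqrt{Ns}\big\}\le2e^{-s}.$$

*Proof.* Since $|\psi-\psi_0|\le N$, we may assume $s\le N$.

*Step 1.* Put $V(y):=1-\int e^{-h(y,\xi)}P(d\xi)$ and $t:=(4M+2s)/N$. We claim that

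$$\operatorname{Prob}\{V(y)>t\}\le e^{-s}.\tag{2.7}$$

We may assume $t<1$, so that $M<N/4$. Let $\mathbb E_m$ refer to $S\sim P^m$ and $y\sim\pi_S$, and let $u_m:=\mathbb E_m\mathbb 1_{\{V(y)>t\}}$. Multiplying the joint density by $1-\gamma_m$ replaces $Z(S)$ by $Z(S_{-m})$, after which $\xi^m$ can be integrated out. Together with symmetry in the scenarios, this gives

$$\Big(1-\frac Mm\Big)u_m\le\mathbb E_m\big[\mathbb 1_{\{V>t\}}(1-\gamma_m)\big]=\mathbb E_{m-1}\big[\mathbb 1_{\{V>t\}}(1-V)\big]\le(1-t)u_{m-1}.$$

For $N/2<m\le N$ we have $(1-M/m)^{-1}\le e^{4M/N}$, and hence $u_m\le e^{-2s/N}u_{m-1}$. There are at least $N/2$ such values of $m$, which proves (2.7).

*Step 2.* Fix $y$ and define

$$Q(d\xi):=\frac{e^{-h(y,\xi)}}{1-V(y)}\,P(d\xi).$$

Conditionally on $y$, the sample has a density $p(S)$ with respect to $Q^N$, proportional to $1/Z(S)$. In particular, $(1-\gamma_j)p$ does not depend on $\xi^j$.

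In this step all expectations are under $Q^N$. Write $\chi:=\psi-\mathbb E\psi=\sum_jd_j$, where the $d_j$ are the Doob martingale differences. Then $|d_j|\le1$, and $d_j$ integrates to zero in $\xi^j$ when the other scenarios are fixed. Let $\chi_j$ be the integral of $\chi$ in $\xi^j$, so that $|\chi-\chi_j|\le1$. For $\lambda\in[0,1]$, the function $\Gamma(\lambda):=\mathbb E[pe^{\lambda\chi}]$ satisfies

$$\begin{aligned}\Gamma'(\lambda)&=\sum_j\mathbb E\big[d_j\gamma_jp\,e^{\lambda\chi}\big]+\sum_j\mathbb E\big[d_j(1-\gamma_j)p\,(e^{\lambda\chi}-e^{\lambda\chi_j})\big]\\&\le(M+2\lambda N)\,\Gamma(\lambda).\end{aligned}$$

The equality holds because the terms containing $e^{\lambda\chi_j}$ have mean zero. The inequality uses $|e^{\lambda\chi}-e^{\lambda\chi_j}|\le2\lambda e^{\lambda\chi}$. Since $\Gamma(0)=1$, we get $\Gamma(\lambda)\le\exp(\lambda M+\lambda^2N)$. Markov's inequality with $\lambda=\sqrt{s/N}$ gives

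$$\operatorname{Prob}\big\{\chi>M+2\sqrt{Ns}\ \big|\ y\big\}\le e^{-s}.\tag{2.8}$$

*Step 3.* Since $P\ge(1-V(y))Q$, we have $d_{TV}(P,Q)\le V(y)$. Coupling the scenarios one at a time shows that the means of $\psi(y,\cdot)$ under $P^N$ and $Q^N$ differ by at most $NV(y)$. Outside the events in (2.7) and (2.8), therefore,

$$\psi-\psi_0\le M+2\sqrt{Ns}+4M+2s\le5M+4\sqrt{Ns}.\qquad∎$$

### 2.3 Linearization at a fixed point

Until the statement of Theorem 1 we rescale so that $D=L=1$, and we subtract $F(x^*,\xi)$ from $F(x,\xi)$. Thus $f(x^*)=\hat f_N(x^*)=v^*=0$. Write $\Delta:=\hat f_N-f$.

Call an interior point $y$ of $X$ *regular* if $F(\cdot,\xi)$ is differentiable at $y$ for almost every $\xi$. Almost every $y$ is regular, by Fubini's theorem. At a regular point $f$ is differentiable and $\nabla f(y)=\mathbb E\nabla F(y,\xi)$. For such $y$ and for $\omega\in(0,1]$, define

$$b(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$

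$$\mathcal W(y,S):=\sup_{x\in X}\big\{|\Delta(x)-\Delta(y)|-\omega\,b(x,y)\big\}.$$

Set $\mathcal W=0$ at the other points. We estimate $\mathcal W$ by combining the decomposition of [8] with chaining for an offset process (cf. [16]).

**Lemma 4** *There is an absolute constant $C_2$ such that, for every fixed $y$,*

$$\mathbb E\,\mathcal W(y,S)\le\frac\kappa{\sqrt N}+\frac{C_2n}{\omega N}.$$

*Proof.* Let $y$ be regular. The function

$$B(x,\xi):=F(x,\xi)-F(y,\xi)-\langle\nabla F(y,\xi),x-y\rangle$$

is nonnegative and 2-Lipschitz in $x$, vanishes at $y$, and has mean $b(x):=b(x,y)$. Let $E(x)$ be its sample average minus $b(x)$. Then $\Delta(x)-\Delta(y)-E(x)$ is linear in $x-y$, and the supremum of its absolute value has mean at most $\kappa/\sqrt N$. It remains to bound $\sup_x\{|E(x)|-\omega b(x)\}$.

For each $k\ge1$, the usual volume estimate covers $X$ by at most $2^{(k+3)n}$ compact subsets of diameter at most $2^{-k}$. As the representative of each subset choose a minimizer of $b$ on it. At level $0$ use the set $X$, with representative $y$. Every $x\in X$ then has representatives $x_k$ with

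$$x_0=y,\qquad\|x_k-x\|\le2^{-k},\qquad b(x_k)\le b(x).$$

Let $a,a'$ be representatives of levels $k$ and $k-1$ with $\|a-a'\|\le3\cdot2^{-k}$. The variable $Y:=B(a,\xi)-B(a',\xi)$ satisfies $|Y|\le\ell_k:=6\cdot2^{-k}$. Because $B\ge0$, it also satisfies $\mathbb EY^2\le\ell_k(b(a)+b(a'))$.

Put $\omega_k:=\omega2^{-k/2}/5$ and $\lambda_k:=\omega_k/\ell_k$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, with independence, gives for either sign

$$\mathbb E\exp\Big(\lambda_kN\big[\pm(E(a)-E(a'))-\omega_k(b(a)+b(a'))\big]\Big)\le1.$$

Let $T_k$ be the maximum of zero and of the expressions in square brackets, over both signs and all such pairs. Then

$$\mathbb ET_k\le\frac{\log(1+2\cdot4^{(k+3)n})}{\lambda_kN}\le O(1)\,\frac{nk2^{-k/2}}{\omega N}.$$

Since $E$ is continuous, $E(y)=0$ and $2\sum_{k\ge1}\omega_k\le\omega$, summing along the chain gives $|E(x)|\le\sum_kT_k+\omega b(x)$ for every $x$. Taking expectations finishes the proof. ∎

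### 2.4 The sample size estimate

We now combine these lemmas. Define

$$\sigma_N:=v^*-\min_{x\in X}\{f(x)+2\hat R_N(x)\}\ \ge0.\tag{2.9}$$

This quantity measures what can be gained by replacing the true constraint with twice the sampled penalty. It need not be small, but it will cancel in the final estimate.

Fix $\theta\in(0,1]$, $\varepsilon>0$ and $\alpha\in(0,1)$. Put

$$C_3:=9+C_2+110C_1,\qquad\omega:=\frac\theta{4C_3+32},\qquad\beta:=\omega N,$$

and suppose that

$$N\ge\frac n{\omega^2\varepsilon}+\frac{\kappa^2+\log(16/\alpha)}{\omega^2\varepsilon^2}.\tag{2.10}$$

Assume for now that the functions $R(\cdot,\xi)$ have a common finite Lipschitz constant. Its value will play no role.

**A Gibbs distribution for each scale.** For $\rho\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ let

$$\varphi:=\max\{f,-9\rho\},\qquad\Phi:=\varphi+4\hat R_N.$$

Let $\pi_S$ have density proportional to $e^{-\beta\Phi}$. This is the distribution of Section 2.2 with $U=\beta\varphi$ and $h=4\omega R$. Note that $n\le\beta\rho$ by (2.10).

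Both $U$ and $h$ vanish at $x^*$, and $U\ge-9\beta\rho$. For any list of scenarios, Lemma 1 with $x=x^*$ therefore gives

$$\mathbb E_{\pi_S}\sum_jh(y,\xi^j)\le n+9\beta\rho.$$

By Lemma 2, the hypothesis of Lemma 3 holds with $M=11C_1\beta\rho$.

Changing one scenario changes $\mathcal W$ by at most $2/N$. By Lemma 4 and (2.10), the mean of $\mathcal W$ at a fixed $y$ is at most $(1+C_2)\omega\rho$. Applying Lemma 3 to $\psi=N\mathcal W/2$, with $s=\omega^2\rho^2N$, we obtain

$$\operatorname{Prob}\{\mathcal W(y,S)>C_3\omega\rho\}\le2e^{-\omega^2\rho^2N}.$$

By Markov's inequality, outside a set of samples of probability at most $8e^{-\omega^2\rho^2N}$,

$$\pi_S\{y:\mathcal W(y,S)>C_3\omega\rho\}\le\tfrac14.\tag{2.11}$$

Summed over the scales, these probabilities are at most $8\sum_{i\ge0}(\alpha/16)^{4^i}\le\alpha$. Fix a sample for which (2.11) holds at every scale.

**Choice of the point of linearization.** Take the smallest scale $\rho\ge\sigma_N$. Then $\rho\le2(\varepsilon+\sigma_N)$, and

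$$\Phi\ge f+2\hat R_N\ge-\rho\quad\text{on }X.$$

Lemma 1 gives $\mathbb E_{\pi_S}\Phi\le n/\beta\le\rho$. If $f(y)\le-9\rho$, then $2\hat R_N(y)\ge8\rho$, and so $\Phi(y)\ge7\rho$. Markov's inequality for $\Phi+\rho$ shows that

$$\pi_S\{y:f(y)\le-9\rho\}\le\tfrac14.\tag{2.12}$$

Let $b_\Phi(x,y):=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle\ge0$. By Lemma 1, for every $x\in X$,

$$\mathbb E_{\pi_S}b_\Phi(x,y)\le\Phi(x)+\rho+n/\beta\le[f(x)]_++4\hat R_N(x)+2\rho.$$

Fix $x$. Using this bound at $x$ and at $x^*$, we see that with $\pi_S$-probability at least $3/4$,

$$b_\Phi(x,y)+b_\Phi(x^*,y)\le4\big([f(x)]_++4\hat R_N(x)+4\rho\big).\tag{2.13}$$

Consequently there is a regular point $y$, at which $\hat R_N$ is differentiable, that satisfies (2.13) and lies outside the sets in (2.11) and (2.12). Near this point $\varphi=f$. Since $\varphi\ge f$ everywhere and $\hat R_N$ is convex, we have $b(\cdot,y)\le b_\Phi(\cdot,y)$. Recalling that $\Delta(x^*)=0$, we get

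$$\begin{aligned}|\Delta(x)|&\le2\mathcal W(y,S)+\omega\big(b(x,y)+b(x^*,y)\big)\\&\le(2C_3+16)\,\omega\rho+4\omega[f(x)]_++16\omega\hat R_N(x)\\&\le\theta\big(\varepsilon+\sigma_N+[f(x)]_++\hat R_N(x)\big).\end{aligned}\tag{2.14}$$

The sample was fixed before $x$ was chosen, so (2.14) holds for all $x\in X$ simultaneously.

**General penalties.** For $R$ satisfying only (A3), put

$$R^k(x,\xi):=\inf_{z\in X}\{R(z,\xi)+k\|x-z\|\}.$$

These penalties are nonnegative, convex and $k$-Lipschitz, vanish at $x^*$, and increase pointwise to $R$. For each $k$, inequality (2.14) holds for $R^k$ on an event of probability at least $1-\alpha$. With probability at least $1-\alpha$, infinitely many of these events occur. Since $X$ is compact and the convergence is monotone, the minima in (2.9) for $R^k$ converge to the minimum for $R$. Thus (2.14) passes to the limit.

Undoing the normalization, we have proved the following.

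**Theorem 1** *Suppose that (A1)–(A3) hold. Let $\theta\in(0,1]$, $\varepsilon>0$, $\alpha\in(0,1)$ and*

$$N\ge O(1)\left[\frac{nDL}{\theta^2\varepsilon}+\Big(\frac{DL}{\theta\varepsilon}\Big)^2\Big(\kappa^2+\log\frac2\alpha\Big)\right].$$

*Then, with probability at least $1-\alpha$, every $x\in X$ satisfies*

$$\big|\hat f_N(x)-\hat f_N(x^*)-(f(x)-v^*)\big|\le\theta\big(\varepsilon+\sigma_N+[f(x)-v^*]_++\hat R_N(x)\big).$$

To apply this to (1.2), take $0\le\delta<\varepsilon$ and $\theta:=(\varepsilon-\delta)/(3\varepsilon)\le1/3$. Normalize again so that $v^*=\hat f_N(x^*)=0$, and suppose that the event of Theorem 1 occurs.

Let $z$ attain the minimum in (2.9). Then $f(z)+2\hat R_N(z)=-\sigma_N$ and $f(z)\le0$, so

$$\hat f_N(z)+\hat R_N(z)\le-\sigma_N+\theta(\varepsilon+\sigma_N).$$

Let $x$ be a $\delta$-optimal solution of (1.2). Then $\hat R_N(x)$ is finite, and

$$\hat f_N(x)+\hat R_N(x)\ge f(x)-\theta[f(x)]_+-\theta(\varepsilon+\sigma_N).$$

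Comparing the two bounds gives

$$f(x)-\theta[f(x)]_+\le\delta+2\theta\varepsilon-(1-2\theta)\sigma_N\le(1-\theta)\varepsilon.$$

Hence $f(x)\le\varepsilon$. This proves our main result.

**Theorem 2** *Suppose that (A1)–(A3) hold. Let $0\le\delta<\varepsilon$, $\alpha\in(0,1)$ and*

$$N\ge O(1)\left[\frac{n\,\varepsilon DL}{(\varepsilon-\delta)^2}+\Big(\frac{DL}{\varepsilon-\delta}\Big)^2\Big(\kappa^2+\log\frac2\alpha\Big)\right].\tag{2.15}$$

*Then, with probability at least $1-\alpha$, every $\delta$-optimal solution $x$ of the SAA problem (1.2) satisfies $f(x)\le v^*+\varepsilon$. In particular, for the Euclidean norm and $\delta=\varepsilon/2$ it suffices that*

$$N\ge O(1)\left[n\,\frac{DL}\varepsilon+\Big(\frac{DL}\varepsilon\Big)^2\log\frac2\alpha\right].\tag{2.16}$$

## 3 What is the price of incomplete recourse?

**Observation 1** For $R\equiv0$, Theorem 2 has exactly the conclusion of [24, Theorem 2]. For convex integrands it removes the factor $\log(1/\nu)$ from (1.3) in every norm. In the Euclidean norm it replaces $n\nu^{-2}\log(1/\nu)$ by $n\nu^{-1}$. Its main content, however, is that the same sample size controls the cost for every penalty. For $R=rG$, the bounds (1.3) and (1.4) tend to infinity with $r$, while (2.16) is unchanged, even at $r=+\infty$.

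**Observation 2** A bound on the cost should be accompanied by a bound on infeasibility. Suppose that

**(A4)** $R=rG$, where $r\in(0,+\infty]$ and $G(\cdot,\xi)$ is nonnegative, convex and $K$-Lipschitz for every $\xi$.

Near feasibility then follows from a covering argument of the kind used by Luedtke and Ahmed [20], which we include for completeness. Let $\varepsilon\le DL$, $\tau>0$, $\eta\in(0,1)$ and $r\ge12DL/(\eta\tau)$. Comparison with $x^*$ shows that every $(\varepsilon/2)$-optimal solution $x$ of (1.2) has $\hat R_N(x)\le2DL$. Therefore $G(x,\xi^j)>\tau/3$ for at most $\eta N/2$ indices $j$.

Take a $\tau/(3K)$-net of $X$ with at most $(1+6KD/\tau)^n$ points. Suppose that $P\{G(x,\xi)>\tau\}>\eta$, and let $x'$ be a nearest point of the net. Then the event $\{G(x',\xi)>2\tau/3\}$ has probability greater than $\eta$, but it occurs at most $\eta N/2$ times in the sample. For a fixed $x'$, Chernoff's inequality bounds the probability of this by $e^{-\eta N/8}$. A union bound, together with Theorem 2, gives the following.

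**Theorem 3** *Suppose that (A1)–(A4) hold. Let $0<\varepsilon\le DL$, $\tau>0$, $\eta,\alpha\in(0,1)$ and $12DL/(\eta\tau)\le r\le+\infty$. Put $\nu=\varepsilon/(DL)$, and let*

$$N\ge O(1)\left[\frac n\nu+\frac{\kappa^2+\log(2/\alpha)}{\nu^2}+\frac{n\log(2+KD/\tau)+\log(2/\alpha)}\eta\right].\tag{3.1}$$

*Then, with probability at least $1-\alpha$, every $(\varepsilon/2)$-optimal solution $x$ of (1.2) satisfies*

$$f(x)\le v^*+\varepsilon\qquad\text{and}\qquad P\{G(x,\xi)>\tau\}\le\eta.\tag{3.2}$$

**Observation 3** In the Euclidean norm no term of (3.1) can be improved, even if the SAA problem is solved exactly and has only one solution.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, let $\varepsilon,\tau,\eta,\alpha\in(0,c]$, and let*

$$1\le N\le c\left[\frac n\varepsilon+\frac{\log(1/\alpha)}{\varepsilon^2}+\frac{n\log(1/\tau)}\eta+\frac{\log(1/\alpha)}\eta\right].\tag{3.3}$$

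*Then there is a problem with finitely many scenarios, satisfying (A1)–(A4) in the Euclidean norm with $D=3$ and $L=K=2$, for which the following holds. For every $r\in(0,+\infty]$, with probability greater than $\alpha$, problem (1.2) has a unique optimal solution and this solution violates (3.2). If (3.3) holds with only its first two terms, the violated inequality can be taken to be $f(x)\le v^*+\varepsilon$.*

*Proof.* The number $N$ is at most $4c$ times one of the four terms. We treat each possibility, with $c$ sufficiently small.

*The terms containing $n$.* We use Feldman's function [11]. Two extra coordinates encode the sample, so as to force a particular solution. The idea of such an encoding is taken from Burla and Livni [4].

Let $t\in(0,1/4]$ and $p\in(0,1/2]$. Let $Y$ be a maximal $\sqrt{2t}$-separated subset of the unit sphere of $\mathbb R^{n-2}$. Distinct points of $Y$ have inner product at most $1-t$. The caps of Euclidean radius $\sqrt{2t}$ around these points cover the sphere, and each has normalized measure at most $(2t)^{(n-3)/2}$. Hence

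$$\log|Y|\ge\frac n{16}\log\frac1t.$$

Let $\xi$ be a random subset of $Y$ containing each point independently with probability $p$. For $x=(u,w)\in\mathbb R^2\times\mathbb R^{n-2}$ put

$$G(x,\xi):=\max_{a\in\xi}\,[\langle a,w\rangle-1+t]_+,$$

with the empty maximum equal to zero. For $w\in Y$ this equals $t$ if $w\in\xi$, and $0$ otherwise.

Call a point of $Y$ *missed* if it belongs to none of $\xi^1,\dots,\xi^N$. Points are missed independently, each with probability at least $e^{-2pN}$. So a missed point exists with probability at least $1-1/e$, provided that

$$N\le\frac{n\log(1/t)}{32p}.\tag{3.4}$$

Number the subsets of $Y$ by distinct positive integers $k(\xi)$, and put $g(\xi):=(1,(N+1)^{-k(\xi)})$. By uniqueness of expansions in base $N+1$, the direction of the sample average $\hat g$ determines the sample $S$ up to order. Put $u(S):=-\hat g/\|\hat g\|$. Let $w(S)$ be the first missed point in a fixed ordering of $Y$, or $0$ if there is none. Define

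$$X:=\operatorname{conv}\big(\{0\}\cup\{(u(S),w(S))\}_S\big),\qquad F(x,\xi):=G(x,\xi)+\frac\varepsilon2\langle g(\xi),u\rangle.$$

The assumptions hold, and $v^*\le0$ because the origin is feasible.

For the observed sample $S$, the function $\langle\hat g,u\rangle$ has the unique minimizer $\hat x=(u(S),w(S))$ on $X$. All the nonnegative terms $G(\hat x,\xi^j)$ vanish. Thus $\hat x$ is the unique SAA solution for every $r$. If a missed point exists, then

$$f(\hat x)\ge pt-\varepsilon/\sqrt2,\qquad P\{G(\hat x,\xi)=t\}=p.$$

The choice $t=1/4$, $p=8\varepsilon$ violates the first inequality in (3.2), and (3.4) holds when $N\le4cn/\varepsilon$. The choice $t=2\tau$, $p=2\eta$ violates the second, and (3.4) holds when $N\le4cn\log(1/\tau)/\eta$.

*The term $\varepsilon^{-2}\log(1/\alpha)$.* We use the example of [24, Section 3]. Let $X=[0,1]$, $G=0$ and $F(x,\xi)=\xi x$, where $\xi=\pm1$ has mean $2\varepsilon$. On the event $\mathcal A$ that the sample mean is negative, the unique SAA solution is $1$, and its error is $2\varepsilon$.

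Under the symmetric law on $\{\pm1\}^N$, the event $\mathcal A$ has probability at least $1/4$. The likelihood ratio of that law to $P^N$ has second moment $(1-4\varepsilon^2)^{-N}$. By the Cauchy–Schwarz inequality,

$$P^N(\mathcal A)\ge\tfrac1{16}(1-4\varepsilon^2)^N\ge\tfrac1{16}e^{-8N\varepsilon^2}\ge\tfrac1{16}\alpha^{32c}>\alpha.$$

*The term $\eta^{-1}\log(1/\alpha)$.* Let $X=[0,1]$, $F(x,\xi)=-x$ and $G(x,\xi)=\xi x$, where $\xi\in\{0,1\}$ has mean $2\eta$. With probability $(1-2\eta)^N\ge\alpha^{16c}>\alpha$, all sampled values are zero. The unique SAA solution is then $1$, and $P\{G(1,\xi)>\tau\}=2\eta$. ∎

## 4 Some remarks on the assumptions

**Remark 1** Convexity of $F(\cdot,\xi)$ is needed for our argument, whereas (1.3) holds without it. We claim no improvement for nonconvex integrands.

**Remark 2** Tolerances for infeasibility cannot be dispensed with. In the last example above, let $r=+\infty$ and let $\eta$ tend to zero with $N$ fixed. With probability tending to one, the SAA solution has $\mathbb E[F(x,\xi)+R(x,\xi)]=+\infty$. So no sample size depending only on $n,D,L,\varepsilon,\alpha$ can ensure $\varepsilon$-optimality for the expected penalized objective. This is why (3.2) treats cost and infeasibility separately.

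**Remark 3** The dimension-free inequality (2.1), which we take from the preprints [1, 3], is used only in (2.4). The constant in Theorems 1 and 2 is of order $C_0^2$. With Klartag's earlier estimate $C_0\le O(1)\sqrt{\log(n+1)}$ [14] in its place, the same proof gives Theorems 1–3 with an additional factor $\log(n+1)$. We have not tried to optimize the absolute constants.
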